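# Stale Model Averaging Beyond Convexity: A Square-Root Law for Semi-Asynchronous Federated Learning on IID Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The FedSA mechanism averages stale local models from $M$ of $N$ workers into the global model. For strongly convex losses, its condition on the learning rate does not involve the staleness. We determine how far this property extends to non-convex losses. We consider identical $L$-smooth losses, equal data sizes, exact gradients and a common learning rate $\eta\le c/L$. The server may multiply the weight of a model of staleness $\tau$ by a nonincreasing discount $s(\tau)\le1$. Let $\kappa\le\infty$ be the Polyak–Łojasiewicz condition number, and let $\Lambda(\tau)=s(\tau)\sqrt{\min\{M\eta L\tau/N,\kappa\}}$. If $\Lambda$ stays below a small constant, training reaches stationarity at the delay-free rate on every schedule. If $N\ge2M$ and $\Lambda$ exceeds a large constant at a single staleness, we construct a three-dimensional least-squares loss whose stationary points are all global minima, and a schedule on which training never halves this loss. Both constants depend only on a positive lower bound for $s$ on $[0,4N/M]$. Thus, for $N\ge2M$, no learning rate makes undiscounted FedSA converge on all smooth non-convex losses and schedules, and a discount admits such a learning rate if and only if $s(\tau)=O(\tau^{-1/2})$.**

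***Index Terms*— Federated learning, semi-asynchronous mechanism, staleness, non-convex optimization, lower bound.**

## I. Introduction

Edge devices that train a model by federated learning (FL) [2] seldom finish their work at the same moment. A semi-asynchronous server therefore proceeds once $M$ of its $N$ workers have reported. In FedSA, proposed by Ma *et al.* [1], the reported models are averaged into the global model with weights that ignore their age. For strongly convex losses and IID data, the analysis in [1] gives convergence under a learning-rate condition that is independent of the staleness. For non-convex models, the evidence in [1] is experimental.

Three factors make a non-convex guarantee difficult.

- **Stale Models:** A stale gradient moves the global model by one small step. A stale model undoes a fixed fraction of all movement since that model was distributed.
- **Non-Convex Losses:** An average of two models can be worse than both. This remains true under the Polyak–Łojasiewicz (PL) inequality [13], a common model for over-parameterized training [14].
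- **Edge Heterogeneity:** Workers can stall and then report together, so many stale models may arrive within a few rounds.

Earlier analyses fall into three types, compared in Table I.

**TABLE I. Conditions on Staleness**

| Analysis | Aggregated object | Loss | Condition |
|---|---|---|---|
| [1], [5]–[7] | Models or iterates | Convex | Learning rate independent of staleness |
| [9]–[11] | Gradients | Non-convex | Reduce the rate, or drop stale gradients |
| [3], [8] | Models | Non-convex | Bounded staleness |
| This paper (IID data) | Models | Non-convex or PL | $\Lambda\lesssim1$, sufficient and necessary up to constants |

The first type obtains delay-independent learning rates from convexity or nonexpansiveness [1], [5]–[7].

The second type aggregates gradients. Rates that do not depend on the maximum staleness are known for non-convex losses when stale gradients are scaled by about $1/\tau$ or discarded [9]–[11]. Rescaling for heterogeneous data is studied in [12]. These updates contain no pull toward an old model, so their analyses do not apply to FedSA.

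The third type averages models on non-convex losses under bounded staleness [3], [8]. Staleness discounts were proposed for FedAsync [3], and the choice $(1+\tau)^{-1/2}$ is used empirically there and, for model differences, in FedBuff [4]. To our knowledge, it was not known which discounts model averaging requires.

Our contributions are as follows. The first three assume identical losses, equal data sizes, exact gradients and a common learning rate.

- We prove that $\eta L\le c$ and $\Lambda\le c$ give the delay-free stationarity rate on every schedule, including schedules with unbounded staleness (Theorem 1).
- For $N\ge2M$ and $\eta L\le1$, we construct a matching counterexample whenever $\Lambda(\tau)\ge C$ for some $\tau$. It satisfies the PL inequality and traps an open set of initial models (Theorem 2).
- For $N\ge2M$, we deduce that the largest safe staleness for FedSA on smooth losses has order $N/(M\eta L)$ when $\eta L\le c$, and that the critical discount is $\tau^{-1/2}$ (Corollaries 1–3).
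- We extend the stationarity bound to several local iterations and to Non-IID data with bounded gradient dissimilarity, at the cost of a residual error (Theorem 3).

Our two constants are far apart and are not optimized. The results determine the order of the threshold, not its numerical value.

## II. Mechanism and Problem Formulation

### A. Federated Learning

There are $N$ workers $v_1,\dots,v_N$ with equal data sizes. Each round uses $M$ of them, and $\alpha=M/N$. Until Section V, every worker has the same loss $F$, which is the idealized IID case. The learning rate is $\eta>0$.

### B. Semi-Asynchronous Averaging

A *job* $J$ consists of a worker that receives the global model $\mathbf w_{l_J}$ and reports in round $k_J>l_J$. Its *staleness* is $\tau_J=k_J-1-l_J$. A *schedule* is any family of jobs in which exactly $M$ jobs end in each round $k\ge1$, and the intervals $(l_J,k_J]$ of each worker are disjoint.

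Job $J$ returns the local model

$$\mathbf x_J=\mathbf w_{l_J}-\eta\nabla F(\mathbf w_{l_J}),\tag{1}$$

and the server computes

$$\mathbf w_k=\mathbf w_{k-1}+\sum_{J:\,k_J=k}b_J(\mathbf x_J-\mathbf w_{k-1}),\qquad b_J=\frac{s(\tau_J)}{N}.\tag{2}$$

The choice $s\equiv1$ is the FedSA update [1, Eq. (5)].

### C. Staleness Threshold and Learning Rate

FedSA restarts a worker whose staleness exceeds a threshold $\tau^0$. A restart only moves $l_J$ forward, so our schedules include this rule. FedSA also assigns learning rates inversely proportional to the participation frequencies. When the frequencies are equal, it assigns a common rate, as in (1).

### D. Problem Formulation

We seek the pairs $(s,\eta)$ for which (1)–(2) converges for every schedule and every loss in the class specified next.

## III. Convergence Analysis

### A. Assumptions

*Assumption 1 (Smoothness):* $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.

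*Assumption 2 (PL Inequality):* For some $\mu\in[0,L]$ and all $\mathbf w$, we have $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$.

We write $\kappa=L/\mu$. The case $\mu=0$, $\kappa=\infty$ imposes no restriction.

*Assumption 3 (Discount):* The function $s$ is nonincreasing with values in $[0,1]$, and $s(\tau)\ge s_0>0$ for $\tau\le4/\alpha$.

Throughout, $c$ and $C$ denote positive constants that depend only on $s_0$ and may change from line to line. Define

$$\Lambda(\tau)=s(\tau)\sqrt{\min\{\alpha\eta L\tau,\ \kappa\}}.\tag{3}$$

For a given schedule, let $\Lambda_i$ be the supremum of $\Lambda(\tau_J)$ over the jobs of $v_i$, or zero if there are none. Let $\bar\Lambda=\frac1N\sum_i\Lambda_i$.

The intuition behind (3) is as follows. In $\tau$ rounds, the model can travel a distance $d$ while the loss falls by only $d^2/(\alpha\eta\tau)$. Stale models then move it back by about $s(\tau)d$, which can raise the loss by about $Ls(\tau)^2d^2$.

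### B. Analysis of Convergence Bound

We first show that averaging cannot erase an update. Fix a schedule and any weights $b_J\in[0,1/N]$, and consider

$$\mathbf w_k=\mathbf w_{k-1}+\sum_{J:\,k_J=k}b_J(\mathbf w_{l_J}-\mathbf w_{k-1})+\mathbf y_k.\tag{4}$$

By linearity, $\mathbf w_k=\mathbf w_0+\sum_{t=1}^kP(k,t)\mathbf y_t$, where $P(\cdot,t)$ is the scalar response to a unit input in round $t$. In particular, $P(t,t)=1$ and $P(k,t)=0$ for $k<t$. Put $\rho=1-1/e<0.633$.

**Lemma 1:** *For $k\ge t$, we have $1/e\le P(k,t)\le1$. If every job with $b_J>0$ has $\tau_J<W$, then $u_t=\lim_kP(k,t)$ exists and*

$$|P(k,t)-u_t|\le\rho^{1+\lfloor(k-t)/W\rfloor}.$$

*Proof:* For $k>t$, the number $P(k,t)$ is a convex combination of earlier values, which gives the upper bound. Let $a_k\le\alpha$ be the weight that this combination puts on indices below $t$. By induction,

$$\min_{t\le k'\le k}P(k',t)\ge\prod_{t<k'\le k}(1-a_{k'}).$$

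Jobs with $l_J<t<k_J$ belong to distinct workers, none of which reports in round $t$. Hence $\sum_ka_k\le1-\alpha$. If $\alpha=1$, the product equals 1. Otherwise, concavity of $\ln(1-a)$ gives $1-a_k\ge(1-\alpha)^{a_k/\alpha}$, so the product is at least $(1-\alpha)^{(1-\alpha)/\alpha}\ge1/e$.

For the second claim, fix $t'\ge t$. Every $P(k,t)$ with $k\ge t'$ is a convex combination of $P(t'-W+1,t),\dots,P(t',t)$. The last of these has weight $P(k,t')\ge1/e$. So the range of the values from $t'$ onward is at most $\rho$ times the range of these $W$ values. Taking $t'=t,t+W,t+2W,\dots$ proves the claim. ∎

**Theorem 1:** *There is $c_*>0$, depending only on $s_0$, with the following property. Under Assumptions 1–3, if $\eta L\le c_*$ and $\bar\Lambda\le c_*$, then*

$$\sum_{k=0}^\infty\|\nabla F(\mathbf w_k)\|^2\le\frac{C\,(F(\mathbf w_0)-F^*)}{\alpha\eta}.\tag{5}$$

*If also $\mu>0$ and every staleness is at most $\tau_{max}$, then*

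$$F(\mathbf w_k)-F^*\le C\exp\Big(-\frac{ck}{\tau_{max}+1/(\alpha\eta\mu)}\Big)(F(\mathbf w_0)-F^*).\tag{6}$$

The proof uses a virtual model built from the limits $u_t$, an idea of Tsitsiklis *et al.* [8]. It also uses the disjointness of each worker's jobs, as do [9], [10].

*Proof:* Rescale so that $L=1$ and $F^*=0$. Set

$$c_0=\frac{s_0}{4e},\qquad\epsilon=\frac{c_0}{84},\qquad W=\Big\lfloor\frac{\epsilon}{\alpha\eta}\Big\rfloor.$$

For $c_*\le\epsilon/5$, we have $W\ge4/\alpha$ and $\epsilon/2\le\alpha\eta W\le\epsilon$. *Window* $j\ge1$ consists of the rounds $(j-1)W+1,\dots,jW$. We also assign index 0 to window 1. A job is *short* if $\tau_J<W$ and *long* otherwise.

*1) The virtual model.* Write (2) in the form (4), keeping only the short jobs in the sum. The input is then

$$\mathbf y_k=-\eta\sum_{J\text{ short},\,k_J=k}b_J\nabla F(\mathbf w_{l_J})+\sum_{J\text{ long},\,k_J=k}b_J(\mathbf x_J-\mathbf w_{k-1}).$$

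Define $\mathbf z_j=\mathbf w_0+\sum_{t\le jW}u_t\mathbf y_t$. Let $I_j$ be the sum of $\|\mathbf y_k\|$ over window $j$, and put

$$E_0=0,\quad E_j=\rho E_{j-1}+I_j,\quad G_j=\|\nabla F(\mathbf z_{j-1})\|,\quad A_j=G_j+E_j.$$

If $t$ is in window $j'$ and $k$ is in window $j\ge j'$, Lemma 1 gives $|P(k,t)-u_t|\le\rho^{j-j'}$. Hence, for $k$ in window $j$,

$$\max\{\|\mathbf w_k-\mathbf z_{j-1}\|,\|\mathbf w_k-\mathbf z_j\|,\|\mathbf z_j-\mathbf z_{j-1}\|\}\le E_j,\qquad\|\nabla F(\mathbf w_k)\|\le A_j.\tag{7}$$

A short job ending in window $j$ starts in window $j-1$ or $j$. Since $E_{j-1}\le2E_j$, it satisfies $\|\mathbf w_{l_J}-\mathbf z_{j-1}\|\le2E_j$.

*2) Progress in one window.* Exactly $MW$ jobs end in window $j$. At most $N\le MW/4$ of them have $l_J<(j-1)W$. The others have total length at most $NW$, so at most $MW/4$ of them are longer than $4/\alpha$. Thus at least $MW/2$ jobs are short and have $b_J\ge s_0/N$.

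Let $R_j$ be the sum of $b_J\|\mathbf x_J-\mathbf w_{k_J-1}\|$ over the long jobs ending in window $j$. Since $u_t\in[1/e,1]$,

$$\mathbf z_j-\mathbf z_{j-1}=-h_j\nabla F(\mathbf z_{j-1})+\mathbf e_j,\qquad c_0\epsilon\le h_j\le\epsilon,\quad\|\mathbf e_j\|\le2\epsilon E_j+R_j.$$

Smoothness and $h_j\le1$ give

$$F(\mathbf z_j)-F(\mathbf z_{j-1})\le-\frac{h_j}2G_j^2+\frac{\|\mathbf e_j\|^2}{2h_j}\le-\frac{c_0\epsilon}2G_j^2+\frac{4\epsilon}{c_0}E_j^2+\frac{R_j^2}{c_0\epsilon}.$$

Also $I_j\le\epsilon(G_j+2E_j)+R_j$. As $\epsilon\le1/40$, it follows that $E_j\le\frac23E_{j-1}+\frac{20}{19}(\epsilon G_j+R_j)$. By convexity of the square,

$$3E_j^2\le2E_{j-1}^2+21(\epsilon^2G_j^2+R_j^2).$$

Put $V_j=F(\mathbf z_j)+2E_j^2$. Adding the last two displays and using $\epsilon=c_0/84$, we obtain

$$V_j\le V_{j-1}-cA_j^2+CR_j^2.\tag{8}$$

*3) The long jobs.* Let the *span* $S_J$ of a long job be the set of windows that meet $[l_J,k_J]$. Then $|S_J|\le3\tau_J/W\le C\alpha\eta\tau_J$. By (7) and $\eta\le1$,

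$$\|\mathbf x_J-\mathbf w_{k_J-1}\|\le2\sum_{j\in S_J}E_j+\eta\|\nabla F(\mathbf w_{l_J})\|\le3\sum_{j\in S_J}A_j.\tag{9}$$

For a fixed worker, at most one long job ends in any window, and each window lies in at most two spans.

Group the windows into consecutive *blocks* of $q$ windows. Take $q=\lceil\kappa\rceil$ if $\kappa<\infty$, and let $q$ be arbitrary otherwise. Let $\bar A_m$ and $\bar R_m$ be the Euclidean norms of $(A_j)$ and $(R_j)$ on block $m$, with $\bar A_m=0$ for $m\le0$. For a long job of $v_i$, let $S$ be the part of its span in one block. By Cauchy–Schwarz and (3),

$$s(\tau_J)\sum_{j\in S}A_j\le C\Lambda_i\Big(\sum_{j\in S}A_j^2\Big)^{1/2}.$$

We bound $\bar R_m$ by the triangle inequality over the workers. The jobs of $v_i$ whose spans lie inside block $m$ contribute at most $C\Lambda_i\bar A_m/N$ together. At most one other long job of $v_i$ ends in block $m$. It crosses a block boundary and contributes at most $C\Lambda_i/N$ times the sum of $\bar A_{m'}$ over the blocks that it meets. Each block meets at most two such crossing jobs of $v_i$. Therefore,

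$$\sum_{m_0<m\le m_1}\bar R_m\le C\bar\Lambda\sum_{m_0-p<m\le m_1}\bar A_m\tag{10}$$

whenever every span meets at most $p+1$ blocks. The value $p=\infty$ is allowed.

*4) Proof of (5).* Suppose $\kappa=\infty$. Summing (8) over the first block gives $c\bar A_1^2\le V_0+C\bar\Lambda^2\bar A_1^2$. For small $c_*$, letting $q\to\infty$ yields $\sum_jA_j^2\le CV_0$.

Now suppose $\kappa<\infty$, and put $U_m=\sqrt{V_{mq}}$. By (8),

$$U_m^2+c\bar A_m^2\le U_{m-1}^2+C\bar R_m^2.$$

Assumption 2 gives $V_{j-1}\le\kappa G_j^2/2+8E_j^2\le8\kappa A_j^2$. Some window $j$ of block $m$ has $A_j^2\le\bar A_m^2/q$. Summing (8) from that window to the end of the block gives

$$U_m\le3\bar A_m+C\bar R_m.\tag{11}$$

For a small constant $c_1>0$, the last two displays imply $(U_m+c_1\bar A_m)^2\le U_{m-1}^2+C\bar R_m^2$. Hence

$$U_m+c_1\bar A_m\le U_{m-1}+C\bar R_m.\tag{12}$$

Sum (12) over finitely many blocks and apply (10) with $m_0=0$. For small $c_*$, we get $\sum_m\bar A_m\le CU_0$, so again $\sum_jA_j^2\le CV_0$.

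In both cases, (7) gives $\sum_k\|\nabla F(\mathbf w_k)\|^2\le(W+1)\sum_jA_j^2$, which proves (5).

*5) Proof of (6).* We may take $p=\lceil(\tau_{max}/W+1)/q\rceil$. Let $\Sigma_m=\sum_{m'>m}\bar A_{m'}$. For $m\ge1$ and small $c_*$, (10)–(12) give

$$c_1\Sigma_m\le3\bar A_m+C\bar\Lambda\,\Sigma_{m-p-1}\le3(\Sigma_{m-p-1}-\Sigma_m)+\frac{c_1}2\Sigma_{m-p-1}.$$

Thus $\Sigma_m$ shrinks by a constant factor every $p+1$ blocks, which is at most $C(\tau_{max}+1/(\alpha\eta\mu))$ rounds.

Let $k$ lie in window $j$ of block $m$. Smoothness and $F\ge0$ give $F(\mathbf w_k)\le2F(\mathbf z_{j-1})+E_j^2$. By (8), this is at most $2U_{m-1}^2+C\bar R_m^2+\bar A_m^2$. By (10) and (11), the latter is at most $C\Sigma_{m-p-2}^2$ for $m\ge2$, and at most $CU_0^2$ for $m=1$. Since $\Sigma_0\le CU_0$, (6) follows. ∎

### C. Discussions

If the same $M$ workers report in every round, (2) is gradient descent with step $\alpha s(0)\eta$. So (5) is, up to a constant, the guarantee that holds with no staleness at all.

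In our setting, the convergence factor of [1, Theorem 1] requires order $(1+\tau_{max})/(\alpha^2\eta\mu)$ rounds or more to halve the error. When Theorem 1 applies, (6) replaces this product by the sum $\tau_{max}+1/(\alpha\eta\mu)$, and convexity is not needed.

## IV. Counterexample Description

The loss has a narrow valley that spirals outward around a hill. Gradient steps follow the valley. A stale model pulls along a chord, which points inward and hence uphill. Spiral valleys are a classical source of counterexamples for descent methods; see [15]. Here we use a third coordinate to remove every stationary point that is not a global minimum.

### A. The Loss Function

Fix $T=10^{-4}$ and $B=10^{10}$, and let $0<\delta\le T/B$. In cylindrical coordinates $(r,\theta,z)$ on $\mathbb R^3$, put

$$\xi=(r-1)/\delta,\qquad\psi=z/\delta.$$

The *ring* is the set $\{|\xi|\le B,\ |\psi|\le1\}$. Choose a smooth $\omega$ with $\omega(0)=0$ and $1\le\omega'\le3$, such that $\omega'=3$ on $(-\infty,-1]$ and $\omega'=1$ on $[0,\infty)$. Let

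$$f=20B-\omega(\xi)+2\sin(\xi-\theta).$$

For $|\xi|\le B+6$, we have $18B\le f\le24B$ and $\|\nabla f\|\le6/\delta$.

Fix the following smooth functions, independent of $\delta$, with each $\chi_i$ taking values in $[0,1]$.

- $\chi_1(\xi)$ equals 1 for $|\xi|\le B+5$ and 0 for $|\xi|\ge B+6$.
- $\chi_2(\xi)$ equals 1 for $|\xi|\le B$ and 0 for $|\xi|\ge B+5$, and $|\chi_2'|\le1/4$.
- $\chi_3(\psi)$ equals 1 for $|\psi|\le2$, has compact support, and $|\chi_3'|\le1/(50B)$.
- $\nu(\psi)$ equals $\psi$ for $|\psi|\le1$ and 0 for $|\psi|\ge2$, and $|\nu|\le2$.

Define

$$\phi=\psi+\chi_3(\psi)\big[\chi_1(\xi)f-\chi_2(\xi)\nu(\psi)\big].$$

**Lemma 2:** *The function $\phi$ is smooth on $\mathbb R^3$ and equals $f$ on the ring. For $\gamma>0$, the loss $F=\frac\gamma2\phi^2$ has $F^*=0$, is $(C\gamma/\delta^2)$-smooth, and satisfies the PL inequality with constant $\gamma/16$.*

*Proof:* The identity on the ring is immediate. The difference $\phi-\psi$ is a fixed smooth function of $(\xi,\theta,\psi)$ with compact support, on which $r\in[1/2,3/2]$. There, $|\phi|\le C$, $\|\nabla\phi\|\le C/\delta$ and $\|\nabla^2\phi\|\le C/\delta^2$. Elsewhere, $\phi=z/\delta$. This bounds $\nabla^2F=\gamma(\nabla\phi\nabla\phi^\top+\phi\nabla^2\phi)$. Since $\phi$ takes both signs, $F^*=0$.

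It remains to show that $\|\nabla\phi\|\ge1/4$. If $|\psi|\ge2$, the bracket is at most $25B$ in absolute value, so $\partial_\psi\phi\ge1/2$. If $|\psi|\le2$ and $|\xi|\ge B+5$, then $\partial_\psi\phi=1$. At all other points,

$$(\partial_\xi+\partial_\theta)\phi=-\omega'(\xi)-\chi_2'(\xi)\nu(\psi)\le-1/2.$$

This is a derivative along a vector of length $\sqrt{\delta^2+r^2}\le2$. ∎

On the ring, $F$ does not depend on $z$. Models that start with a common third coordinate keep it while they stay in the ring, so we work in the plane from now on.

**Lemma 3:** *Start at a point $\mathbf w$ with $-B\le\xi_0\le29$. Take gradient steps on $f$, with step sizes in $(0,\delta^2/20]$ whose sum lies in $[T,2T]$. Then all iterates satisfy $-B\le\xi\le\max\{\xi_0,0\}+7$. The last iterate $\mathbf q$ satisfies $\xi(\mathbf q)\ge-2$ and*

$$T/2\le\|\mathbf q-\mathbf w\|\le7T.$$

*Proof:* Follow $\theta$ as a real number, and put $\varphi=\xi-\theta$. A step of size $h$ has radial component $h(\omega'-2\cos\varphi)/\delta$ and tangential component $2h\cos\varphi/r$. On the ring, $|r-1|\le T$ and $\delta\le10^{-14}$. Hence

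$$\Delta\xi=\frac h{\delta^2}(\omega'-2\cos\varphi+e_1),\qquad\Delta\theta=h(2\cos\varphi+e_2),\qquad\Delta\varphi=\frac h{\delta^2}(\omega'-2\cos\varphi+e_3),$$

where $|e_i|\le0.01$. In particular, $|\Delta\xi|$ and $|\Delta\varphi|$ are at most $0.26$, and the total variation of $\theta$ is at most $4.02T$. The next two bounds show inductively that the iterates stay in the ring.

If $\xi\le-1$, then $\Delta\xi\ge0.99h/\delta^2$. Thus $\xi$ never falls below $\min\{\xi_0,-2\}$. Since $0.99T/\delta^2>B$, some iterate has $\xi>-1$, and all later ones have $\xi\ge-2$.

Consider a maximal run of iterates with $\xi>0$. It begins with $\xi\le\max\{\xi_0,0\}+0.26$. During the run $\omega'=1$, so $\Delta\varphi<0$ whenever $\varphi$ is within $0.26$ of a multiple of $2\pi$. Therefore $\varphi$ cannot cross such a multiple upward, and it rises by at most $2\pi$. The upper bound on $\xi=\varphi+\theta$ follows from $0.26+2\pi+4.02T<7$.

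Finally, $\Delta\theta+\delta^2\Delta\xi\ge0.98h$. The total change of angle thus lies in $[0.9T,4.02T]$, while the radius changes by at most $2T$. This gives the distance bounds. ∎

### B. The Schedules

Let $n=\lceil N/M\rceil$, and let $D\ge2$ be an integer. Each worker starts a new job from the model of the round in which it reports. The schedule is a sequence of *stages*, each with two parts.

1. A *burst* has $D$ or $D+1$ rounds, in all of which the same $M$ workers report.
2. A *sweep* has $n$ rounds, during which every worker reports. The workers of its last round perform the next burst.

Every job that ends in a burst has staleness zero. We use two schedules of this form.

*1) Equal Frequencies:* Let $\mathcal S_m=\{v_{m+1},\dots,v_{m+M}\}$, with indices modulo $N$. Stage $m$ has $D$ rounds of $\mathcal S_m$, followed by $\mathcal S_{m+1-(n-1)M},\dots,\mathcal S_{m+1-M},\mathcal S_{m+1}$. This schedule is periodic, and by symmetry all workers have the same frequency. FedSA's adaptive rule therefore gives them a common learning rate. The schedule arises from the time-varying preparation times $k_J-l_J$.

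*2) Two Fixed Speeds:* Suppose that $M$ divides $N$. Give $M$ workers preparation time 1 and the others preparation time $D+1$. Aggregation is instantaneous, and ties favor the fast workers. The first burst has $D+1$ rounds and all later bursts have $D$. Here the frequencies differ, so our result concerns the common rate in (1) and not FedSA's adaptive rule.

### C. Analysis of the Trajectory

**Theorem 2:** *There is $C_*$, depending only on $s_0$, with the following property. Let $N\ge2M$ and $\eta L\le1$, let Assumption 3 hold, and suppose that $\Lambda(\tau_*)\ge C_*$ for some $\tau_*$. Then there are an integer $D$, a smooth loss $F=\frac\gamma2\phi^2$ on $\mathbb R^3$, and a nonempty open set of initial models such that:*

- *$F$ satisfies Assumptions 1 and 2, and has a positive PL constant even if $\mu=0$.*
- *The schedules of Section IV-B have staleness at most $\tau_*$.*
- *On these schedules, $F(\mathbf w_k)-F^*\ge\frac12(F(\mathbf w_0)-F^*)>0$ for all $k$.*

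*Proof:* *1) Choice of parameters.* Let $c_2=T/(288B)$, let $C_1$ be a large constant, and set $C_*^2=(C_1+1)/c_2$. Let $\tau\le\tau_*$ be the least integer with $s(\tau)^2\alpha\eta L\tau\ge C_1$. Define

$$\sigma=s(\tau),\qquad D=\lceil\tau/2\rceil,\qquad\delta=\frac{\sigma T}B,\qquad\gamma=\frac T{18B\alpha s(0)\eta D}.$$

We claim that $\alpha\eta\mu\tau\le c_2$. This is clear unless $\mu>0$ and $\tau'=\lfloor c_2/(\alpha\eta\mu)\rfloor<\tau_*$. In that case,

$$s(\tau')^2\alpha\eta L\tau'\ge s(\tau_*)^2(c_2\kappa-1)\ge c_2C_*^2-1=C_1,$$

so $\tau\le\tau'$, as claimed.

By Lemma 2, $F$ has PL constant $\gamma/16\ge c_2/(\alpha\eta\tau)\ge\mu$. Its smoothness constant is at most $C/(\sigma^2\alpha\eta\tau)\le CL/C_1$, which is at most $L$ for large $C_1$. Moreover, $\eta L\le1$ gives $\sigma^2\alpha\tau\ge C_1$. For large $C_1$, this implies

$$D\ge2,\qquad D+2n\le\tau,\qquad24B\eta\gamma\le\delta^2/20.\tag{13}$$

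In each sweep, call the first job of each of the $N-M$ workers outside the preceding burst *delayed*. Its staleness lies in $[D,D+2n]$. All other jobs have staleness below $n$, so every staleness is at most $\tau_*$. Minimality of $\tau$ gives $s(D)^2D<\sigma^2\tau$, and hence $s(D)\le2\sigma$. Thus each delayed job has weight $b_J\in[\sigma/N,2\sigma/N]$.

*2) The invariant.* At the start of a stage, let $\mathcal H$ consist of the global model and the starting models of all unfinished jobs. We show by induction that:

- (H1) Every model in $\mathcal H$ has $-B\le\xi\le40$, and $\operatorname{diam}\mathcal H\le14T$.
- (H2) Either the global model has $\xi\le0$, or it has $\xi\le29$ and $\operatorname{diam}\mathcal H\le T/4$.

Both hold initially for every $\mathbf w_0$ in the open set $\{-B<\xi<0,\ |\psi|<1\}$. The induction also shows that all intermediate models lie in the ring.

*3) The burst.* On the ring, a burst round is a gradient step on $f$ of size

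$$h=\alpha s(0)\eta\gamma f\in\Big[\frac TD,\frac{4T}{3D}\Big].$$

By (13), $h\le\delta^2/20$, and $D$ or $D+1$ such sizes sum to a value in $[T,2T]$. So Lemma 3 applies. The burst ends in some round $k_1$ at a model $\mathbf q$ with

$$-2\le\xi(\mathbf q)\le36,\qquad\operatorname{diam}(\mathcal H\cup\{\mathbf q\})\le21T.$$

In the first case of (H2), we have $\xi(\mathbf q)\le7$.

*4) The sweep.* Apply (4) with all jobs, taking only the gradient terms as inputs. For a round $k$ of the sweep, linearity gives $\mathbf w_k=\hat{\mathbf w}_k+\mathbf d_k$, where $\mathbf d_k$ collects the gradient terms of the sweep and

$$\hat{\mathbf w}_k=(1-\lambda_k)\mathbf q+\sum_{J\text{ delayed}}\lambda_{k,J}\mathbf w_{l_J},\qquad\lambda_{k,J}=b_JP(k,k_J),\quad\lambda_k=\sum_J\lambda_{k,J}.\tag{14}$$

Here $\mathbf w_{l_J}\in\mathcal H$ and $1-\lambda_k=P(k,k_1)$. By Lemma 1, $\lambda_k\le\min\{\rho,2\sigma\}$.

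By (13), $\eta\|\nabla F\|\le0.3\delta$ on the ring. The jobs of a sweep have total weight at most $n\alpha\le3/2$. Hence $\|\mathbf d_k\|\le\delta$, provided that the earlier models lie in the ring.

Convexity of the norm now gives

$$\xi(\mathbf w_k)\le\xi(\mathbf q)+\rho(40-\xi(\mathbf q))+1.\tag{15}$$

This is at most 40, and it is at most 29 in the first case of (H2).

For a lower bound, let $\mathbf n=\mathbf q/\|\mathbf q\|$. The identity

$$\|\mathbf w-\mathbf q\|^2=(\|\mathbf w\|-\|\mathbf q\|)^2+2\|\mathbf q\|(\|\mathbf w\|-\langle\mathbf w,\mathbf n\rangle)$$

shows that $\langle\mathbf w,\mathbf n\rangle\ge1-B\delta-(21T)^2$ for $\mathbf w\in\mathcal H$. Projecting (14) onto $\mathbf n$ and using $\sigma T=B\delta$, we get

$$\|\mathbf w_k\|\ge1-3\delta-\rho B\delta-2\sigma(21T)^2\ge1-(3+0.722B)\delta\ge1-B\delta.$$

So $\mathbf w_k$ lies in the ring.

All points $\hat{\mathbf w}_k$ lie in the convex hull of $\mathcal H\cup\{\mathbf q\}$ shrunk toward $\mathbf q$ by the factor $\rho$. The next set $\mathcal H$ consists of models of this sweep, so its diameter is at most $21\rho T+2\delta\le14T$. This proves (H1).

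*5) The inward pull.* Let $d$ be the mean of $\|\mathbf w_{l_J}-\mathbf q\|$ over the delayed jobs.

Suppose that $d\ge T/10$. In the last round $k$ of the sweep, Lemma 1 gives $\lambda_{k,J}\ge\sigma/(eN)$ for each of the $N-M\ge N/2$ delayed jobs. Any convex combination satisfies

$$\Big\|\sum_ia_i\mathbf p_i\Big\|^2=\sum_ia_i\|\mathbf p_i\|^2-\sum_{i<j}a_ia_j\|\mathbf p_i-\mathbf p_j\|^2.$$

Apply this to (14), keeping only the pairs that contain $\mathbf q$. Then

$$\|\hat{\mathbf w}_k\|^2\le(1+40\delta)^2-\frac{\sigma d^2}{2e^2}\le1+81\delta-\frac{BT}{200e^2}\,\delta\le(1-\delta)^2.$$

Hence $\xi(\mathbf w_k)\le0$, which is the first case of (H2).

Suppose instead that $d<T/10$. If $\operatorname{diam}\mathcal H\le T/4$, Lemma 3 would give $d\ge T/2-T/4$. So the stage began in the first case of (H2), and (15) gives $\xi\le29$ throughout the sweep. Since $b_J\le1/N$, (14) also gives $\|\hat{\mathbf w}_k-\mathbf q\|\le d$. The next set $\mathcal H$ therefore has diameter at most $2d+2\delta\le T/4$, which is the second case of (H2).

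All models thus remain in the ring. There $18B\le\phi\le24B$, so $F(\mathbf w_k)\ge\frac9{16}F(\mathbf w_0)>0$. ∎

### D. Discussions

The following corollaries concern (1)–(2) with $N\ge2M$.

**Corollary 1 (FedSA):** *Let $s\equiv1$ and $\eta L\le c_*$. Then (5) holds on every schedule with $\tau_{max}\le c_*^2/(\alpha\eta L)$. If $\kappa\ge C_*^2$, then for every integer $\tau_{max}\ge C_*^2/(\alpha\eta L)$, training fails for some PL loss and some equal-frequency schedule with staleness at most $\tau_{max}$.*

This follows directly from Theorems 1 and 2. Hence strong convexity in [1, Theorem 1] cannot be replaced by the PL inequality, however small the learning rate is. The threshold $\tau^0$ becomes necessary, and its largest safe value has order $N/(M\eta L)$.

On a particular schedule, less is needed. If $\tau_i$ is the largest staleness of $v_i$, Theorem 1 only requires $\alpha\eta L\big(\frac1N\sum_i\sqrt{\tau_i}\big)^2\le c_*^2$.

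**Corollary 2 (Square-Root Law):** *Fix $L$ and a discount satisfying Assumption 3. Some $\eta>0$ gives $\nabla F(\mathbf w_k)\to0$ for all losses satisfying Assumption 1, all initial models and all schedules if and only if $s(\tau)=O(\tau^{-1/2})$. For $s(\tau)=(1+\alpha\tau)^{-1/2}$, one can take $\eta=c/L$ with a universal constant $c$.*

*Proof:* If $s(\tau)\sqrt\tau$ is bounded, Theorem 1 with $\mu=0$ applies for small $\eta$. For the stated discount, $s_0=5^{-1/2}$ and $\Lambda^2\le\eta L$.

If $s(\tau)\sqrt\tau$ is unbounded, fix any $\eta$. Apply Theorem 2 with $\mu=0$ and with $\min\{L,1/\eta\}$ in place of $L$. The resulting loss has a positive PL constant, so its gradients along the trajectory stay away from zero. ∎

**Corollary 3 (Weaker Discounts):** *Let $s(\tau)=(1+\alpha\tau)^{-a}$ with $0<a<1/2$, and let $\mu>0$ and $\eta L\le1$. There are constants $c_a,C_a>0$ such that (5) holds on every schedule if $\eta L\le c_a\kappa^{1-1/(2a)}$, while training can fail if $\eta L\ge C_a\kappa^{1-1/(2a)}$.*

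*Proof:* We may take $s_0=5^{-1/2}$. For every $\tau$, we have $\Lambda(\tau)^2\le\kappa^{1-2a}(\eta L)^{2a}$. At $\tau=\lceil1/(\alpha\eta\mu)\rceil$, the value $\Lambda(\tau)^2$ is at least one third of this bound. Now apply Theorems 1 and 2. ∎

## V. Extension

We extend the stationarity bound to Non-IID data and several local iterations. Worker $v_i$ now has its own loss $F_i$, with $\|\nabla F_i-\nabla F\|\le\zeta$ everywhere. A job performs $H\ge1$ gradient steps on $F_i$, each of size $\eta/H$.

**Theorem 3:** *Let Assumptions 1 and 3 hold, and evaluate $\bar\Lambda$ with $\kappa=\infty$. If $\eta L$ and $\bar\Lambda$ are below a constant depending only on $s_0$, then for $K\ge1/(\alpha\eta L)$,*

$$\frac1K\sum_{k=1}^K\|\nabla F(\mathbf w_k)\|^2\le\frac{C(F(\mathbf w_0)-F^*)}{\alpha\eta K}+C\zeta^2.$$

*Proof:* Use the normalization and notation of Theorem 1. For a job $J$, let $g=\|\nabla F(\mathbf w_{l_J})\|$, and let $d$ be the largest distance of a local iterate from $\mathbf w_{l_J}$. Then $d\le\eta(g+d+\zeta)$, so $d\le2\eta(g+\zeta)$. The local model therefore differs from (1) by at most $\eta(d+\zeta)\le2\eta^2g+2\eta\zeta$.

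Add these differences, weighted by $b_J$, to the inputs $\mathbf y_k$, and add their weighted norms to $R_j$. The proof of (8) is unchanged.

For long jobs, the term $2\eta^2g$ is absorbed in (9), because $\eta+2\eta^2\le1$. For short jobs ending in window $j$, we have $g\le2A_j$. Since the weights in a window sum to at most $\epsilon/\eta$, the remaining terms add at most $\eta A_j+\zeta$ to $R_j$. For one block of $q$ windows, we obtain

$$\bar R_1\le(C\bar\Lambda+\eta)\bar A_1+\zeta\sqrt q.$$

Summing (8) now gives $\bar A_1^2\le CV_0+Cq\zeta^2$. Take $q=\lceil K/W\rceil\le2K/W$ and use (7). ∎

## VI. Conclusion

For identical smooth losses, equal data sizes, a common small learning rate and $N\ge2M$, we have determined up to constants when semi-asynchronous model averaging converges without convexity. The staleness-independent guarantee of FedSA fails even under the PL inequality. It is restored by a staleness threshold of order $N/(M\eta L)$ or by a discount of order $\tau^{-1/2}$, and neither order can be improved over all smooth losses. We have not determined the sharp constants, nor treated unequal data sizes, mixing weights above $1/N$, or variance reduction from stochastic gradients.

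## References

[1] Q. Ma, Y. Xu, H. Xu, Z. Jiang, L. Huang, and H. Huang, "FedSA: A semi-asynchronous federated learning mechanism in heterogeneous edge computing," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," 2019, *arXiv:1903.03934*.

[4] J. Nguyen *et al.*, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022.

[5] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," in *Proc. IEEE MLSP*, 2014.

[6] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," in *Proc. ICML*, 2018.

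[7] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," in *Proc. ICML*, 2023.

[8] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, no. 9, pp. 803–812, 1986.

[9] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Proc. NeurIPS*, 2022.

[10] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

[11] A. Maranjyan, A. Tyurin, and P. Richtárik, "Ringmaster ASGD: The first asynchronous SGD with optimal time complexity," in *Proc. ICML*, 2025.

[12] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," 2026, *arXiv:2605.13434*.

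[13] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[14] C. Liu, L. Zhu, and M. Belkin, "Loss landscapes and optimization in over-parameterized non-linear systems and neural networks," *Appl. Comput. Harmon. Anal.*, vol. 59, pp. 85–116, 2022.

[15] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.
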